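\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hn}{\mathcal{H}_0}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Sensitivity Value of a List]{On Sensitivity Value of a List of
  Discoveries in Pair-Matched Observational Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sensitivity value of one outcome tends to $1$ if its treatment
effect is comparable to the standard error. We show that a list of such
outcomes can withstand any fixed amount of hidden bias. With $I$ pairs
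and $m$ outcomes, we require control of the false discovery proportion
under Rosenbaum's sensitivity model for arbitrary potential outcomes.
Power is evaluated for independent normal outcomes with random effects
$h/\sqrt I$, where $h$ is bounded and is zero with probability above the
target level. If $m/I\to\infty$, an exponential-time procedure makes, at
every fixed $\Gamma$, asymptotically as many discoveries as the best
procedure with the same guarantee in a randomized experiment. If
$m\log I/I\to0$, no procedure has nontrivial power at any $\Gamma>1$.
For $m=I^\zeta$ with $1\le K<\zeta<K+1$, we find an explicit threshold
$q_K(\Gamma)$ for the target level. Above it, a polynomial-time procedure
tuned to the distribution of $h$ reports a positive fraction of the
outcomes. Below it, any procedure that did so would solve a testing
problem on which we prove that all low-degree polynomials fail.
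\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A sensitivity analysis asks whether the findings of a matched
observational study could be explained by biased treatment assignment.
In the model of \citet[Chapter 4]{rosenbaum2002}, the odds of treatment
within a pair are at most $\Gamma$. \citet{zhao2019} named the value of
$\Gamma$ at which a finding loses significance its \emph{sensitivity
value} and derived its limiting distribution. He also proposed using it
to screen genes. His example has $41$ pairs and $12{,}600$ outcomes, and
genes with unusually large sensitivity values are put forward as the
likely effects.

Unlike adjustment by a factor model \citep{wang2017}, this proposal needs
no model for the outcomes. But it can only find large effects. With $I$
pairs, an outcome whose effect is a few standard errors has sensitivity
value $1+O_p(I^{-1/2})$. A randomized experiment with many outcomes can
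discover a positive fraction of such effects while keeping the false
discovery proportion small. It would seem that all these discoveries
must be given up once $\Gamma>1$ is allowed.

The outcomes, however, share one treatment assignment.
\citet{fogarty2016} and \citet{cohen2020} gained power from the fact
that a single bias cannot be least favorable for all outcomes.
The work closest to ours is \citet{lin2025}, who bound false discovery
proportions by closed testing and define a sensitivity value for a set
of outcomes. Others reduce multiplicity by splitting the sample
\citep{heller2009,bekerman2026,gui2026}, or bound the joint bias through a
factor model \citep{zheng2022}. To our knowledge, this literature does
not determine how much power must be lost relative to a randomized
experiment.

We answer this question for $m$ outcomes. Error control is required for
all potential outcomes, with any dependence between outcomes. Power is
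computed in a favorable situation with independent normal errors and
bounded standardized effects, specified in \eqref{eq:fav}. There are two
main conclusions.

First, \emph{if $m/I\to\infty$, asymptotically no power is lost}. At any
fixed $\Gamma$, one procedure attains the optimal number of discoveries
for $\Gamma=1$, including the constant (Theorems \ref{thm:power} and
\ref{thm:converse}). The sensitivity value of a list can tend to infinity
while that of any given outcome tends to $1$. The condition on $m$ is
necessary up to a factor $\log I$.

Second, this procedure takes exponential time, and there is evidence that
it cannot be made fast. Let $m=I^\zeta$ with $1\le K<\zeta<K+1$, and let
$h_*$ be the largest effect in units of standard errors. Define
\begin{equation}\label{eq:qK}
 q_K(\Gamma)=1\Big/\Theta_K\Big(\frac{2\Gamma h_*}{\Gamma-1}\Big),
 \qquad
 \Theta_K(x)=\max_{\deg f\le K}\frac{\EE f(g+x)^2}{\EE f(g)^2},
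\end{equation}
where $f$ is a nonzero polynomial and, throughout the paper, $g$ is
standard normal. Any false discovery proportion above $q_K(\Gamma)$ can be
guaranteed for a list of size proportional to $m$ in polynomial time,
by a procedure tuned to the effect distribution (Theorem \ref{thm:fast}).
Below the same threshold there is a low-degree barrier
(Theorem \ref{thm:hard}). The barrier is proved unconditionally. That it
excludes every polynomial-time algorithm is a conjecture, as is usual in
average-case complexity.

Section \ref{sec:review} sets up the problem and Section \ref{sec:def}
defines the sensitivity value of a list. Section \ref{sec:power} studies
power, Section \ref{sec:fast} studies computation, and Section
\ref{sec:discussion} discusses limitations. All proofs are in the
appendix.

\section{Review: Sensitivity Analysis with Many Outcomes}
\label{sec:review}

In pair $i=1,\dots,I$, let $S_i=1$ if the first subject is treated and
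$S_i=-1$ if the second is. Let $Y_{ij}$ be the treated-minus-control
difference in outcome $j=1,\dots,m$, and let $Y_j\in\mathbb R^I$ be the
$j$-th column of $Y$. The potential outcomes are regarded as fixed. As
$S_i$ takes two values,
\begin{equation}\label{eq:ab}
 Y_{ij}=a_{ij}+S_ib_{ij}
\end{equation}
for fixed matrices $a$ and $b$. Every pair of matrices can arise in this
way. Let $\Hn$ be the set of outcomes that satisfy Fisher's sharp null
hypothesis. For $j\in\Hn$ we have $a_j=0$, and any column with $a_j=0$
can arise from a null outcome.

The sensitivity model states that the $S_i$ are independent and
\begin{equation}\label{eq:model}
 \frac1{1+\Gamma}\le \PP(S_i=1)\le\frac{\Gamma}{1+\Gamma},
 \qquad i=1,\dots,I.
\end{equation}
Fix $q,\alpha\in(0,1)$. A \emph{procedure} maps $Y$, and possibly
independent random numbers, to a list $R\subseteq\{1,\dots,m\}$. It is
\emph{valid at $\Gamma$} if
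\[
 \PP\big(|R\cap\Hn|>q|R|\big)\le\alpha
\]
for all potential outcomes and all assignment probabilities in
\eqref{eq:model}. We use the abbreviations
\[
 \rho=\frac{\Gamma-1}{\Gamma+1},\qquad \sigma^2=1-\rho^2,\qquad
 \epsilon=\frac1{2(1+\Gamma)},\qquad e=\frac{\one}{\sqrt I}.
\]
The standard normal distribution is $\Phi$, the operator norm is
$\|\cdot\|$, and $\circ$ is the entrywise product.

A \emph{signed score vector} $x_j\in\mathbb R^I$ has entries
$x_{ij}=\mathrm{sign}(Y_{ij})\,\varphi_i(|Y_{1j}|,\dots,|Y_{Ij}|)$, where
$\mathrm{sign}$ takes values in $\{-1,0,1\}$. Examples are $Y_j/\sqrt I$
and normalized signed ranks. The test statistic of outcome $j$ is
$z_j=\ip{\one}{x_j}$. If $j\in\Hn$, then $x_j=S\circ d_j$ for a fixed
vector $d_j$.

\section{Definition of sensitivity value of a list}
\label{sec:def}

Let $\mathcal T$ consist of the complements in $\mathbb R$ of open
intervals, bounded or not. For $T\in\mathcal T$, put
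$R(T)=\{j:z_j\in T\}$ and $V(T)=|R(T)\cap\Hn|$.

Suppose that on some window $W$ the histogram of the $z_j$ lies below $p$
times the normal density. If null statistics are standard normal, this
suggests that $V(T)$ is at most about $mp\,\Phi(T)$
\citep{storey2002,genovese2004}. Hidden bias invalidates that reasoning.
We repair it by checking that the window remains equally sparse after
the outcomes are stratified by their statistics under other treatment
assignments.

Let $\mu=m^{-1}\sum_j\delta_{x_j}$ and $\gamma=\mathrm N(0,\Id/I)$. A
\emph{tuning triple} $(L,W,p)$ consists of a positive integer, a
nondegenerate closed interval with rational endpoints, and a positive
rational number. For $c\in\{\pm1\}^I$, let $\mathcal C(c)$ be the class of
sets
\[
 \big\{x:\ \ip cx\in W,\ \ \ip{s_0}x\in T,\ \ \ip{s_l}x\notin W
 \text{ for }1\le l<k\big\},
\]
where $1\le k\le L$, $T\in\mathcal T$ and
$s_0,\dots,s_{k-1}\in\{\pm1\}^I$. Call sign vectors \emph{separated} if
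their pairwise Hamming distances exceed $\epsilon I$. Define
\[
 \Delta=\sup_{C\in\mathcal C(\one)}\{\mu(C)-p\gamma(C)\},\qquad
 U=\max_{s_1,\dots,s_L\text{ separated}}
 \mu\{x:\ip{s_l}x\notin W\text{ for all }l\},
\]
with $U=0$ if there is no such tuple, and set
\[
 \overline V(T)=m\{p\,\Phi(T)+L\Delta+U\}.
\]

\begin{theorem}\label{thm:valid}
Fix a tuning triple. For any potential outcomes and any distribution of
$S$,
\[
 \PP\{V(T)>\overline V(T)\text{ for some }T\in\mathcal T\}
 \le L\max_{s\in\{\pm1\}^I}\PP\{\mathrm{dist}(S,s)\le\epsilon I\},
\]
where $\mathrm{dist}$ is Hamming distance. Under \eqref{eq:model}, the
right side is at most $L\exp(-2\epsilon^2I)$.
\end{theorem}

The proof constructs $L$ guesses of the treatment assignment from the
null potential outcomes alone. The bound can fail only if one of the
guesses is nearly correct. The measure $\gamma$ is just a reference, and
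no normality is assumed. The first inequality also applies to dependent
assignments and to unbounded bias in some of the pairs.

\begin{definition}
Fix an enumeration of the tuning triples. The list $R(T)$ is
\emph{certified at $\Gamma$} if $I^2\exp(-2\epsilon^2I)\le\alpha$ and
$\overline V(T)\le q|R(T)|$ for some triple that is among the first $I$
and has $L\le I$. Its \emph{sensitivity value} $\Gamma^*(T)$ is the
supremum of the $\Gamma\ge1$ at which it is certified, or $1$ if there is
none. The procedure $R_\Gamma$ reports a largest list certified at
$\Gamma$, or the empty list if there is none.
\end{definition}

Certification becomes harder as $\Gamma$ grows. By Theorem
\ref{thm:valid} and a union bound, $R_\Gamma$ is valid at $\Gamma$ for all
$I$ and $m$.

\section{Power of sensitivity analysis for a list}
\label{sec:power}

\subsection{Attaining the power of a randomized experiment}

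Following \citet{rosenbaum2004}, we compute power in a favorable
situation, in which there are treatment effects and no bias but the
analyst cannot rule bias out. From now on, statements about power refer
to the model
\begin{equation}\label{eq:fav}
 Y_{ij}=h_j/\sqrt I+\varepsilon_{ij},\qquad
 h_j\overset{\mathrm{iid}}\sim G,\qquad
 \varepsilon_{ij}\overset{\mathrm{iid}}\sim\mathrm N(0,1),
\end{equation}
with $I\to\infty$ and effects independent of errors. We assume that $G$
is fixed, has bounded support, and satisfies $q<G(\{0\})<1$. Let $h_*$ be
the largest absolute value in its support.

Take $x_j=Y_j/\sqrt I$. The distribution $F$ of $z_j$ has density
\[
 \Lambda(z)=\int \exp(hz-h^2/2)\,dG(h)
\]
with respect to $\Phi$. Put $p_*=\inf\Lambda\ge G(\{0\})$ and
$u(z)=p_*/\Lambda(z)$. The function $\Lambda$ is strictly convex and
unbounded, so under $F$ the variable $u$ has a continuous distribution
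with support $[0,1]$. Its mean is $p_*>q$. Hence there is a unique
$u_*\in(q,1)$ with
\begin{equation}\label{eq:Pi}
 \int_{u\le u_*}(u-q)\,dF=0,\qquad\text{and we set}\qquad
 \Pi=F(u\le u_*).
\end{equation}
This is the fraction of outcomes selected by thresholding the local false
discovery rate \citep{sun2007}, computed with the largest null proportion
compatible with $F$ \citep{genovese2004}. If all effects are nonnegative,
then $p_*=G(\{0\})$ and this is the Bayes rule that knows $G$.

\begin{theorem}\label{thm:power}
Assume \eqref{eq:fav} and $m/I\to\infty$. If $T\in\mathcal T$ satisfies
$p_*\Phi(T)<qF(T)$, then $\Gamma^*(T)\to\infty$ in probability. Moreover,
for every fixed $\Gamma\ge1$,
\[
 |R_\Gamma|/m\ge\Pi-o_p(1).
\]
\end{theorem}

The procedure does not use $G$, and $\Pi$ does not depend on $\Gamma$.
With rank scores, neither normal errors nor known variances are needed.

\begin{proposition}\label{prop:rank}
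In \eqref{eq:fav}, let the errors have a symmetric, absolutely continuous
density $f_0$ with finite Fisher information, and multiply each outcome by
an arbitrary positive constant. Let $x_j$ be the unit vector proportional
to $\mathrm{sign}(Y_{ij})\psi\{\mathrm{rank}(|Y_{ij}|)/(I+1)\}$, where
$\psi$ is continuous on $(0,1)$ and
$I^{-1}\sum_i\psi^2\{i/(I+1)\}\to\int\psi^2=1$. Write $F^+$ for the
distribution function of $|\varepsilon|$, and suppose
\[
 \tau=-\EE\big[\mathrm{sign}(\varepsilon)\,\psi\{F^+(|\varepsilon|)\}\,
 f_0'(\varepsilon)/f_0(\varepsilon)\big]\ne0.
\]
Then Theorem \ref{thm:power} holds with $G$ replaced by the distribution
of $\tau h$.
\end{proposition}

This includes Wilcoxon's scores. Normal scores with normal errors give
$\tau=1$.

\subsection{Limits for all procedures}

\begin{theorem}\label{thm:converse}
Assume \eqref{eq:fav}.
\begin{enumerate}
\item[(a)] If $m\to\infty$ and $R$ is valid at $\Gamma=1$, then
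$\PP\{|R|\ge(\Pi+\eta)m\}\le\alpha+o(1)$ for every $\eta>0$.
\item[(b)] If $m\log I/I\to0$ and $R$ is valid at some fixed $\Gamma>1$,
then $\PP(R\ne\emptyset)\le\alpha+o(1)$.
\end{enumerate}
\end{theorem}

By part (a), knowing that the treatment was randomized would not improve
on Theorem \ref{thm:power}. By part (b), a study with many fewer outcomes
than pairs loses all power at the slightest bias. In this model it
therefore helps to keep many outcomes, even though each is weak.

\section{Selecting outcomes in polynomial time}
\label{sec:fast}

The statistics $\Delta$ and $U$ are maxima over exponentially many sign
vectors. We now ask what is possible without such a search. In this
section $\Gamma>1$ is fixed and $m=\lfloor I^\zeta\rfloor$, where
$K<\zeta<K+1$ for an integer $K\ge1$. Recall $q_K(\Gamma)$ from
\eqref{eq:qK}.

\subsection{A spectral procedure}

Let $\Psi(y)$ be the vector of orthonormal Hermite polynomials of degree
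at most $K$ in the projection of $y$ on $e^\perp$. Its dimension is at
most $I^K$. Let $Y^{(2)}$ have entries $Y_{ij}^2-1$, let
$n=\lceil\log I\rceil$, and write $F(r)=F((-\infty,r])$. Consider two
checks on the data:
\begin{gather}
 \max_{i,j}|Y_{ij}|\le n,\qquad \|Y\|^2\le mI^{2/3},\qquad
 \|Y^{(2)}\|^2\le mI^{2/3};\label{eq:C1}\\
 \Big\|\frac1m\sum_{j:z_j\le r}\Psi(Y_j)\Psi(Y_j)^\top-F(r)\,\Id\Big\|
 \le\frac1n\quad\text{for }
 r\in\Big\{\frac kn:k\in\mathbb Z,\ |k|\le n^2\Big\}\cup\{\infty\}.
 \label{eq:C2}
\end{gather}
If both hold and $I\ge I_0$, the \emph{spectral procedure} includes each
outcome independently with probability $\phi(z_j)$. Otherwise it reports
nothing. It uses polynomially many arithmetic operations. Checking
low-order moments in place of a distributional assumption is an idea from
testable learning \citep{rubinfeld2023,gollakota2023}.

\begin{theorem}\label{thm:fast}
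Suppose $q>q_K(\Gamma)$. There are a continuous function
$\phi:\mathbb R\to[0,1]$ and a constant $I_0$, depending only on
$(G,\Gamma,q,\alpha,\zeta)$, such that the spectral procedure is valid at
$\Gamma$. Under \eqref{eq:fav}, it satisfies $|R|/m\to\int\phi\,dF>0$ in
probability.
\end{theorem}

Here $G$ is used for tuning. Validity holds whether or not the data come
from \eqref{eq:fav}.

\subsection{A barrier at the same threshold}

To state the converse, we attach a binary flag to each outcome. An
\emph{audited study} consists of $Y$ and the flags of
$\lceil\log I\rceil$ outcomes chosen uniformly at random.

\begin{theorem}\label{thm:hard}
Suppose $q<\pi<q_K(\Gamma)$. Let $\PP$ be the law of an audited study in
which $Y$ follows \eqref{eq:fav} and the flags are independent
$\mathrm{Bernoulli}(\pi)$ variables, independent of $Y$. There is a law
$\QQ$, which is a mixture of studies that satisfy \eqref{eq:model} and in
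which every flagged outcome is null, with the following properties.
\begin{enumerate}
\item[(a)] If $D=o(I^{1-\zeta/(K+1)})$, then
\[
 |\EE_\QQ f-\EE_\PP f|\le o(1)\sqrt{\mathrm{Var}_\PP f}
\]
uniformly over polynomials $f$ in $Y$ of degree at most $D$. The
coefficients may depend on which outcomes are audited and on their flags.
\item[(b)] If $R$ is valid at $\Gamma$ and $\eta>0$, one call to $R$
followed by counting defines an event $E$ with
\[
 \PP(E)-\QQ(E)\ge\PP(|R|\ge\eta m)-\alpha-o(1).
\]
\end{enumerate}
\end{theorem}

Property (a) is the standard evidence that no polynomial-time test can
distinguish two laws \citep{hopkins2018,kunisky2019}. It is not a proof of
that claim, and general formulations of the underlying conjecture have
counterexamples \citep{buhai2025}. If the claim holds for this pair of
laws, then by (b) no valid polynomial-time procedure reports $\eta m$
outcomes with probability above $\alpha+o(1)$. Yet $R_\Gamma$ reports at
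least $(\Pi-o_p(1))m$.

The construction hides a direction by matching moments, as in
\citet{diakonikolas2017}. The low-degree calculation follows the method
of \citet{mao2021}, and the passage from testing to certification is in
the spirit of \citet{bandeira2020}. The new difficulty is that the hidden
direction is the treatment assignment itself, while by \eqref{eq:ab} the
outcomes of a pair may depend only on that pair's assignment. This
restriction produces the constant $2\Gamma/(\Gamma-1)$ in both theorems.

\subsection{Design sensitivity}

The function $\Theta_K$ increases continuously from $1$ to $\infty$ on
$[0,\infty)$; see Lemma \ref{lem:theta}. Let $x_K$ solve
$\Theta_K(x_K)=1/q$. The condition $q>q_K(\Gamma)$ is equivalent to
\[
 \Gamma<\widetilde\Gamma_K=\frac{x_K}{(x_K-2h_*)_+},
\]
where division by zero gives $\infty$. Subject to the conjecture above,
$\widetilde\Gamma_K$ is the design sensitivity of a list for
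polynomial-time procedures. It is a step function of $\zeta$. Without a
limit on computation, the design sensitivity is infinite for every
$\zeta>1$. For $K=1$, a $2\times2$ eigenvalue calculation gives
\[
 \Theta_1(x)=\Big(\frac{|x|}2+\sqrt{1+\frac{x^2}4}\Big)^2,\qquad
 x_1=\frac{1-q}{\sqrt q}.
\]
Table \ref{tab:design} gives some values.

\begin{table}[ht]
\centering
\caption{The threshold $\widetilde\Gamma_1$, which applies when
$1<\zeta<2$.}
\label{tab:design}
\begin{tabular}{|l|cccc|}
\hline
 & $h_*=1$ & $h_*=1.5$ & $h_*=2$ & $h_*=3$\\
\hline
$q=0.01$ & 1.25 & 1.43 & 1.68 & 2.54\\
$q=0.05$ & 1.89 & 3.40 & 17.1 & $\infty$\\
$q=0.10$ & 3.36 & $\infty$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:discussion}

A small bias can explain away any one weak effect. To explain away far
more such effects than there are pairs, it must leave a trace in the joint
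distribution of the outcomes. Theorems \ref{thm:valid} and \ref{thm:power}
show that the absence of this trace can be verified from the data.
Theorem \ref{thm:hard} indicates that the trace can be hard to find. The
guarantee concerns the proportion of errors in a list, and no particular
member of the list is shown to be insensitive to bias.

The power results are asymptotic, and the constants in our proofs are
large. We do not claim that these procedures are useful with $41$ pairs.
Power was also computed for independent outcomes. With strong batch
effects, such as those \citet{zhao2019} suspected in his example, the
procedures remain valid but may report nothing. It remains open to
determine the optimal power under such dependence, the largest list
attainable in polynomial time, and whether the factor $\log I$ in Theorem
\ref{thm:converse}(b) can be removed.

\appendix
\section{Proofs}

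\subsection{Proof of Theorem \ref{thm:valid}}

Define the nonrandom objects
\[
 \nu=\frac1m\sum_{j\in\Hn}\delta_{d_j},\qquad
 \Delta_0(c)=\sup_{C\in\mathcal C(c)}\{\nu(C)-p\gamma(C)\}.
\]
The map $d\mapsto S\circ d$ preserves $\gamma$ and Hamming distances. It
carries $\mathcal C(S)$ onto $\mathcal C(\one)$, and carries $\nu$ to a
measure bounded by $\mu$. Therefore $\Delta_0(S)\le\Delta$, and for all
separated $c_1,\dots,c_L$,
\begin{equation}\label{eq:miss}
 \nu\{d:\ip{c_l}d\notin W\text{ for all }l\}\le U.
\end{equation}

Choose $c_1,c_2,\dots$ successively. Let $c_l$ minimize $\Delta_0$ among
the sign vectors at distance more than $\epsilon I$ from all earlier
choices, with a fixed rule for ties. Stop after $L$ steps or when no
vector is eligible. These vectors do not depend on $S$.

Suppose $S$ is at distance more than $\epsilon I$ from each of them. Then
$S$ was eligible at every step, so all $L$ vectors were chosen and
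$\Delta_0(c_l)\le\Delta_0(S)\le\Delta$. Let $C_l$ be the set of $d$ such
that $\ip Sd\in T$ and $l$ is the first index with $\ip{c_l}d\in W$. These
sets are disjoint and $C_l\in\mathcal C(c_l)$. By \eqref{eq:miss}, for
every $T$,
\[
 \frac{V(T)}m=\nu\{d:\ip Sd\in T\}
 \le\sum_{l=1}^L\{p\gamma(C_l)+\Delta\}+U\le p\,\Phi(T)+L\Delta+U.
\]
A union bound over the $c_l$ proves the first claim. Under
\eqref{eq:model}, $\mathrm{dist}(S,s)$ is a sum of independent indicators
and has mean at least $2\epsilon I$. Hoeffding's inequality proves the
second. \qed

\subsection{Proof of Theorem \ref{thm:power}}

\begin{lemma}\label{lem:hit}
Fix $r>0$ and a nondegenerate bounded interval $W$. Let $\xi$ be a standard
normal vector. As $L\to\infty$,
$\PP(\ip{w_l}\xi\notin W\text{ for all }l\le L)\to0$, uniformly over the
dimension and over unit vectors $w_1,\dots,w_L$ at pairwise distance at
least $r$.
\end{lemma}

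\begin{proof}
If some of the $w_l$ lie within $r/4$ of a $k$-dimensional subspace, their
projections on it are $r/2$ apart. By comparing volumes, there are at most
$(1+4/r)^k$ of them. So if $L>(1+4/r)^k$, we can select $k$ vectors, each
farther than $r/4$ from the span of its predecessors. Relabel them
$w_1,\dots,w_k$.

Given the earlier projections, $\ip{w_l}\xi$ is normal with standard
deviation in $[r/4,1]$ and mean $M_l$, where $\EE M_l^2\le1$. Fix $A>0$. If
$|M_l|\le A$, the conditional probability of falling in $W$ is at least
some $c=c(A,r,W)\in(0,1)$. Let $N=\#\{l\le k:|M_l|\le A\}$. Markov's
inequality gives $\PP(N<k/2)\le2/A^2$. Successive conditioning gives
\[
 \EE\big[(1-c)^{-N}1\{\ip{w_l}\xi\notin W\text{ for all }l\le k\}\big]\le1.
\]
The probability in the lemma is thus at most $2/A^2+(1-c)^{k/2}$. Let
$k\to\infty$ and then $A\to\infty$.
\end{proof}

Fix $\Gamma$ and $T$ with $p_*\Phi(T)<qF(T)$. Choose a rational $p>p_*$ and
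$\eta>0$ with $p\,\Phi(T)+\eta<qF(T)$. Choose $W$ on which $\Lambda\le p$.
The law $\bar\mu$ of $x_j$ has density $\Lambda(\ip\one x)$ with respect to
$\gamma$. Hence $\bar\mu(C)\le p\gamma(C)$ for all $C\in\mathcal C(\one)$.

After division by $\sqrt I$, separated sign vectors are unit vectors at
distance at least $2\sqrt\epsilon$. Also $\int\Lambda^2d\Phi<\infty$. By
Lemma \ref{lem:hit} and the Cauchy--Schwarz inequality, there is an $L$,
independent of $I$, for which all sets in the definition of $U$ have
$\bar\mu$-measure at most $\eta$.

Now fix the sign vectors that define a set $C\in\mathcal C(\one)$. As a
function of the two endpoints of its tail region, $\mu(C)$ is a sum of two
empirical sub-distribution functions. By the
Dvoretzky--Kiefer--Wolfowitz inequality, its largest deviation from
$\bar\mu(C)$ exceeds $2t$ with probability at most $4\exp(-2mt^2)$. There
are at most $L2^{LI}$ choices of sign vectors and $m/I\to\infty$, so
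$\Delta=o_p(1)$. Hoeffding's inequality and the same union bound give
$U\le\eta+o_p(1)$.

For large $I$, the triple $(L,W,p)$ is available and
$I^2\exp(-2\epsilon^2I)\le\alpha$. Since $|R(T)|/m\to F(T)$ in probability,
$R(T)$ is certified at $\Gamma$ with probability tending to one. This
proves the first claim. For $q<c<u_*$, the region $T=\{u\le c\}$ belongs to
$\mathcal T$, and
\[
 p_*\Phi(T)-qF(T)=\int_T(u-q)\,dF<0.
\]
Letting $c\uparrow u_*$ proves the second claim. \qed

\subsection{Proof of Proposition \ref{prop:rank}}

The vectors $x_j$ are still independent and identically distributed, so the
concentration step above is unchanged. It suffices to show that their law
differs by $o(1)$ from the law in the normal model with effects $\tau h$,
uniformly over the sets used there. Each such set is a union of boundedly
many disjoint rectangles in boundedly many projections $\ip{s_l}x$.

Take any sequence of tuples $(s_l)$ that include $\one$. Pass to a
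subsequence on which all $\ip{s_l}{s_k}/I$ converge. First let $h=0$, drop
the index $j$, and put $U_i=F^+(|\varepsilon_i|)$. The variable
$\sqrt I\,\mathrm{sign}(Y_1)x_1$ converges to $\psi(U_1)$ in probability.
Both have second moment $1$, so the convergence holds in $L^2$. The signs
are independent of the absolute values. Consequently, uniformly in $s$,
\[
 \EE\Big\{\ip sx-I^{-1/2}\sum_is_i\,\mathrm{sign}(Y_i)\psi(U_i)\Big\}^2\to0.
\]
The central limit theorem, local asymptotic normality of the location
family and Le Cam's third lemma \citep[Chapters 6 and 7]{vaart1998} now
give the limit under effect $h$. It is normal, with means
$\tau h\lim\ip{s_l}\one/I$ and covariances $\lim\ip{s_l}{s_k}/I$.
Integrating over $G$ gives the same limit as in the normal model. This
limit has continuous marginals, so convergence is uniform over rectangles.
\qed

\subsection{Proof of Theorem \ref{thm:converse}}

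(a) The law of $Y_j$ has density $\Lambda(\ip ey)\ge p_*$ with respect to
$\mathrm N(0,\Id)$. Write it as $p_*\mathrm N(0,\Id)+(1-p_*)P'$. Generate a
study as follows, independently over $j$. With probability $p_*$, make
outcome $j$ null with $b_j\sim\mathrm N(0,\Id)$. Otherwise take $a_j\sim P'$
and $b_j=0$. Assign treatment uniformly at random.

Then $Y$ has law \eqref{eq:fav}, and validity gives
$\PP(|R\cap\Hn|>q|R|)\le\alpha$. Given $Y$, the outcomes are null
independently with probabilities $u_j=u(z_j)$. Thus
$|R\cap\Hn|=\sum_{j\in R}u_j+O_p(\sqrt m)$. By \eqref{eq:Pi},
$\int(u_*-u)_+\,dF=(u_*-q)\Pi$, so
\[
 \sum_{j\in R}(u_j-q)\ge(u_*-q)|R|-\sum_{j=1}^m(u_*-u_j)_+
 =(u_*-q)(|R|-\Pi m)+o_p(m).
\]
Outside an event of probability $o(1)$, therefore, $|R|\ge(\Pi+\eta)m$
implies $|R\cap\Hn|>q|R|$.

(b) Condition on $\theta=(h_j/\sqrt I)_{j\le m}$, so that the rows
$Y_{i\cdot}$ are independent $\mathrm N(\theta,\Id)$. Draw independent fair
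signs $S_i$, and set $a=0$ and $b_{i\cdot}=S_iY_{i\cdot}$. This is a study
in which all outcomes are null. Given $b$, the $S_i$ are independent with
odds $\exp(2\ip\theta{b_{i\cdot}})$. Since $|\theta|^2\le h_*^2m/I$,
\[
 \max_i|\ip\theta{b_{i\cdot}}|\le|\theta|^2+|\theta|\,O_p(\sqrt{\log I})
 =o_p(1).
\]
So \eqref{eq:model} holds given $b$, with probability tending to one. Any
nonempty list in this study has false discovery proportion $1$. \qed

\subsection{Proof of Theorem \ref{thm:fast}}

We first solve a limiting problem. A \emph{component} with parameters
$(z_0,t_0,\lambda)\in\mathbb R^2\times[0,1]$ is the law of independent
variables
\[
 z\sim\mathrm N(z_0,\sigma^2\lambda),\qquad
 t\sim\mathrm N(t_0,\sigma^2(1-\lambda)).
\]
It is \emph{null} if $\lambda=1$ and $z_0=\rho t_0$. Put
$v=(t-\rho z)/\sigma$. Let $Q$ be a mixture of components, and let $Q_0$ be
obtained from a part of the mixing measure that is supported on null
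components. Call $(Q,Q_0)$ \emph{admissible} if, under $Q$,
\begin{equation}\label{eq:adm}
 z\sim F,\qquad \EE(v^l\mid z)=\EE g^l\ \ (l<2K),\qquad
 \EE(v^{2K}\mid z)\le\EE g^{2K}.
\end{equation}

\begin{lemma}\label{lem:limit}
For every $q'>q_K(\Gamma)$, there is a continuous, compactly supported
$\phi:\mathbb R\to[0,1]$, not identically zero, such that
$\int\phi(z)\,dQ_0\le q'\int\phi\,dF$ for all admissible $(Q,Q_0)$.
\end{lemma}

\begin{proof}
After a reflection, assume that $h_*$ is in the support of $G$. For
$0<\delta<1$, consider the weight
\[
 \omega(z)=\exp\{(z-h_*)^2/2-\delta(z-A)^2/2\}.
\]
To \emph{tilt} a law is to multiply it by $\omega$ and normalize. The tilt
of $F$ is a mixture of the laws $\mathrm N(A+(h-h_*)/\delta,1/\delta)$, with
weights proportional to
\[
 \exp\{(h-h_*)A+(h-h_*)^2/(2\delta)-h^2/2\}\,dG(h).
\]
These weights concentrate at $h_*$ as $A\to\infty$. Choose $A=A(\delta)$ so
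that the tilted mean of $\delta^2(z-A)^2$ is at most $2\delta$.

The tilt of $Q$ is a mixture of tilted components. In each of them $v$ is
normal, with variance
\[
 1-\lambda+\frac{\lambda\rho^2}{1-\lambda\sigma^2(1-\delta)}.
\]
Let $s_\delta^2\le1$ be its minimum over $\lambda\in[0,1]$. At $\delta=0$
the variance is $1-\sigma^2\lambda(1-\lambda)/(1-\lambda\sigma^2)$, and
\[
 1-\lambda\sigma^2-(1+\rho)^2\lambda(1-\lambda)=\{1-(1+\rho)\lambda\}^2.
\]
Hence $s_\delta^2\to1-\sigma^2/(1+\rho)^2=1-1/\Gamma$ as $\delta\to0$.

In a tilted null component, $v$ has variance
$\rho^2/(\rho^2+\sigma^2\delta)$, which tends to $1$. The mean $\bar z$ of
$z$ solves $(\bar z-\rho t_0)/\sigma^2=\bar z-h_*-\delta(\bar z-A)$. So the
mean of $v$ is
\begin{equation}\label{eq:vbar}
 \bar v=(\sigma/\rho)\{h_*+\delta(\bar z-A)\}.
\end{equation}
By the inequalities of Jensen and Markov, components with
$|\delta(\bar z-A)|>\delta^{1/4}$ have total tilted weight at most
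$2\sqrt\delta$.

Put $x=\sqrt\Gamma\,\sigma h_*/\rho=2\Gamma h_*/(\Gamma-1)$. Let $f$ attain
$\Theta_K(x)$, with $\EE f(g)^2=1$. Let $\tilde f$ be the polynomial with
\[
 \EE\tilde f(v+s_\delta g)=f(\sqrt\Gamma\,v)^2\quad\text{for all }v.
\]
It has degree at most $2K$, and its coefficient of $v^{2K}$ is nonnegative.
For $s^2\ge s_\delta^2$, its mean under $\mathrm N(\bar v,s^2)$ is
\[
 \EE f\Big(\sqrt\Gamma\,\bar v+\sqrt{\Gamma(s^2-s_\delta^2)}\;g\Big)^2\ge0.
\]
Thus every tilted component gives $\tilde f(v)$ a nonnegative mean. By
\eqref{eq:vbar}, null components with $|\delta(\bar z-A)|\le\delta^{1/4}$
give it mean $\Theta_K(x)+o(1)$, uniformly as $\delta\to0$.

On the other hand, \eqref{eq:adm} shows that $\tilde f(v)$ is integrable
under the tilt of $Q$, with mean at most $\EE\tilde f(g)=1+o(1)$. It follows
that
\[
 \frac{\int\omega\,dQ_0}{\int\omega\,dF}
 \le\frac{1+o(1)}{\Theta_K(x)+o(1)}+2\sqrt\delta,
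\]
uniformly over admissible pairs. Fix $\delta$ so that the right side is less
than $q'$. Multiply $\omega$ by a continuous, compactly supported cutoff
that retains enough of $\int\omega\,dF$, and rescale to obtain $\phi$.
\end{proof}

Fix $q_K(\Gamma)<q'<q''<q$, and take $\phi$ from the lemma.

\medskip\noindent\emph{Step 1: the checks pass under \eqref{eq:fav}.}
We have $\max|Y_{ij}|=O_p(\sqrt{\log I})$. Let $X$ be $Y$ or $Y^{(2)}$. Its
columns are independent and identically distributed, with
$\EE|X_1|^4=O(I^2)$ and $\|\EE X_1X_1^\top\|_F^2=O(I)$ in Frobenius norm.
Hence
\[
 \EE\|X\|^4\le\EE\|XX^\top\|_F^2=O(mI^2+m^2I)=O(m^2I),
\]
and \eqref{eq:C1} holds with probability tending to one.

The vectors $\Psi_j=\Psi(Y_j)$ are independent of each other and of the
$z_j$, and $\EE\Psi_j\Psi_j^\top=\Id$. For such vectors and any fixed index
set $J$, Rudelson's inequality \citep[Theorem 5.48]{vershynin2012} gives
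\[
 \EE\Big\|\sum_{j\in J}(\Psi_j\Psi_j^\top-\Id)\Big\|
 \le C\max\big\{\sqrt{mM\log m},\ M\log m\big\},\qquad
 M=\EE\max_{j\le m}|\Psi_j|^2.
\]
Each coordinate of $\Psi_j$ has all moments bounded independently of $I$.
So $M=O(m^{1/k}I^K)$ for every fixed $k$. As $\zeta>K$, the bound is
$O(mI^{-c})$ for some $c>0$. Apply it conditionally on the $z_j$ at each of
the $O(n^2)$ thresholds. Together with the Dvoretzky--Kiefer--Wolfowitz
inequality, this gives \eqref{eq:C2} with probability tending to one. The
claim about $|R|$ follows.

\medskip\noindent\emph{Step 2: reduction of validity.}
We show that, without the restriction $I\ge I_0$, the error probability
tends to zero uniformly over all studies satisfying \eqref{eq:model}. This
determines $I_0$.

Suppose not. A product law with means in $[-\rho,\rho]$ is a mixture of
product laws with means $\pm\rho$. After relabeling subjects within pairs,
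we may therefore assume $\EE S_i=\rho$ for all $i$. If \eqref{eq:C2} holds,
then $m^{-1}\sum_j\phi(z_j)=\int\phi\,dF+o(1)$. Random selection changes
counts by $O_p(\sqrt m)$. So along a subsequence there are $\alpha_0>0$ and
sets $\mathcal A$ of assignments with $\PP(\mathcal A)\ge\alpha_0$, on which
both checks pass and
\begin{equation}\label{eq:bad}
 \frac1m\sum_{j\in\Hn}\phi(z_j)\ge q''\int\phi\,dF.
\end{equation}

\medskip\noindent\emph{Step 3: bounds on the unobserved potential outcomes.}
Let $B$ be the set of pairs with $\PP(S_i=s\mid\mathcal A)<\epsilon$ for
some sign $s$. Unconditionally, each sign has probability at least
$2\epsilon$. Relative entropy with respect to a product law is at least the
sum of the marginal relative entropies. Pinsker's inequality therefore
gives $2\epsilon^2|B|\le\log(1/\alpha_0)$, so $|B|=O(1)$.

Draw $\lceil\epsilon^{-1}\log(4I)\rceil$ independent assignments from
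$\PP(\cdot\mid\mathcal A)$. With positive probability, each $i\notin B$
receives both signs. So the rows of $a+b$ and $a-b$ outside $B$ all occur in
$O(n)$ data matrices that satisfy \eqref{eq:C1}.

Replace the rows of $a$ and $b$ in $B$ by zero. The modified matrices have
entries bounded by $n$, and satisfy
\begin{equation}\label{eq:potential}
 \|a\|^2+\|b\|^2=O(nmI^{2/3}),\qquad
 \frac1m\sum_j\Big(\frac{|a_j\pm b_j|^2}I-1\Big)^2=O(nI^{-1/3}).
\end{equation}
The second bound comes from the check on $Y^{(2)}$, by summing the rows
outside $B$. Put $\lambda_j=1$ for $j\in\Hn$, and
$\lambda_j=\min(1,|b_j|^2/I)$ otherwise. Uniformly over all but $o(m)$
outcomes,
\begin{equation}\label{eq:cov}
 |b_j|^2/I=\lambda_j+o(1),\qquad |a_j|^2/I=1-\lambda_j+o(1),\qquad
 \ip{a_j}{b_j}/I=o(1).
\end{equation}

\medskip\noindent\emph{Step 4: approximation by a mixture of components.}
With the modified matrices, define
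\[
 z_j'=I^{-1/2}\sum_i(a_{ij}+S_ib_{ij}),\qquad
 t_j'=I^{-1/2}\sum_i(S_ia_{ij}+b_{ij}).
\]
On $\mathcal A$, these differ by $O(n/\sqrt I)$ from $z_j$ and
$t_j=\ip S{Y_j}/\sqrt I$. Let $Q^{(j)}$ be the component with parameters
$(\EE z_j',\EE t_j',\lambda_j)$. It is null if $j\in\Hn$, because then
$a_j=0$.

Let $\chi$ be a smooth function of compact support on $\mathbb R^2$, and let
$J$ be $\Hn$ or the set of all outcomes. By Taylor's theorem, flipping $S_i$
changes $m^{-1}\sum_{j\in J}\chi(z_j',t_j')$ by at most
\[
 \frac2{m\sqrt I}\Big|\sum_{j\in J}\{b_{ij}\,\partial_1\chi(z_j',t_j')
 +a_{ij}\,\partial_2\chi(z_j',t_j')\}\Big|+O(n^2/I).
\]
The sum over $i$ of the squares is
$O\{(\|a\|^2+\|b\|^2)/(mI)+n^4/I\}$, which is $o(1)$ by
\eqref{eq:potential}. By the Efron--Stein inequality, the variance of this
average tends to zero.

Lindeberg's replacement argument shows that $\EE\chi(z_j',t_j')$ is within
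$O(n^3/\sqrt I)$ of its value under the normal law with the same mean and
covariance. With \eqref{eq:cov}, we obtain
\begin{equation}\label{eq:approx}
 \frac1m\sum_{j\in J}\Big\{\chi(z_j',t_j')-\int\chi\,dQ^{(j)}\Big\}=o_p(1).
\end{equation}

\medskip\noindent\emph{Step 5: passage to the limit.}
Since $\PP(\mathcal A)\ge\alpha_0$, a diagonal argument selects one
assignment in each $\mathcal A$ with two properties. The average $\bar S$
tends to $\rho$, and the left side of \eqref{eq:approx} tends to zero for
both choices of $J$ and a countable dense family of $\chi$. For these
assignments, let
\[
 v_j=\frac{t_j-\bar Sz_j}{\sqrt{1-\bar S^2}}.
\]
This is the projection of $Y_j$ on a unit vector in $e^\perp$. For
$k,l\le K$, the powers $v_j^k$ and $v_j^l$ are therefore linear forms in
$\Psi(Y_j)$, whose coefficient vectors have inner product $\EE g^{k+l}$.
The sum in \eqref{eq:C2} is increasing in $r$ in the semidefinite order, and
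$F$ is continuous. Hence, for all $-\infty\le r<r'\le\infty$ and $l\le2K$,
\begin{equation}\label{eq:moments}
 \frac1m\sum_{j:r<z_j\le r'}v_j^l\to\{F(r')-F(r)\}\,\EE g^l.
\end{equation}

In particular, the empirical laws of $(z_j,t_j)$ are tight. So are the
mixtures $m^{-1}\sum_jQ^{(j)}$ and, as their variances are bounded, the
empirical laws of their parameters. Pass to a subsequence on which these
parameter laws and their parts indexed by $\Hn$ converge. The empirical law
of $(z_j,t_j)$ then converges to a mixture $Q$ of components, and its null
part converges to a part $Q_0$ made of null components.

Equation \eqref{eq:moments} implies \eqref{eq:adm}, by uniform integrability
for $l<2K$ and by Fatou's lemma for $l=2K$. So $(Q,Q_0)$ is admissible. But
\eqref{eq:bad} gives $\int\phi\,dQ_0\ge q''\int\phi\,dF$, which contradicts
Lemma \ref{lem:limit}. \qed

\subsection{Proof of Theorem \ref{thm:hard}}

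\begin{lemma}\label{lem:theta}
For $K\ge1$, the function $\Theta_K$ is even and continuous, and increases
strictly from $1$ to $\infty$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
For $|c|\le1$, the variable $g+cx$ has the law of $c(g+x)+\sqrt{1-c^2}\,g'$,
where $g'$ is an independent copy of $g$. Conditioning on $g'$ gives
$\Theta_K(cx)\le\Theta_K(x)$. This proves evenness and monotonicity. The
choice $f(v)=v$ gives $\Theta_K(x)\ge1+x^2$.

Next, $\Theta_K(x)$ is the top eigenvalue of a symmetric matrix $A(x)$ with
polynomial entries and $A(0)=\Id$, so it is continuous. If it equalled a
constant $\theta>1$ on an interval, the polynomial
$\det\{A(x)-\theta\,\Id\}$ would vanish identically. This fails at $x=0$.
\end{proof}

\noindent\emph{Construction of $\QQ$.}
Put $r=1/(1+\rho)$, so that $1/(\rho r)=2\Gamma/(\Gamma-1)$. For
$|h|\le h_*$, define a linear functional on polynomials by
\[
 \mathcal L_h(f)=\frac{\EE f(rg)-\pi\,\EE f(h/\rho+rg)}{1-\pi}.
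\]
We have $\mathcal L_h(1)=1$. By Lemma \ref{lem:theta} and $\pi<q_K(\Gamma)$,
we also have $\mathcal L_h(f^2)>0$ for all nonzero $f$ of degree at most
$K$. Gaussian quadrature yields a probability law $\nu_h$ on $K+1$ points
that agrees with $\mathcal L_h$ up to degree $2K+1$. It is the spectral
measure of a Jacobi matrix that is continuous in $h$. Its atoms are
therefore bounded uniformly over $|h|\le h_*$.

Independently for each outcome, draw $h\sim G$ and an independent
$\mathrm{Bernoulli}(\pi)$ flag. Make a flagged outcome null, with $a_j=0$
and $b_j\sim\mathrm N(he/\rho,\Id)$. For an unflagged outcome, draw
independently $\beta\sim\nu_h$, $g_0\sim\mathrm N(0,1)$ and
$g_1,g_2\sim\mathrm N(0,\Id-ee^\top)$, and set
\[
 a_j=(h-\rho\beta+r\sqrt\rho\,g_0)\,e+\sqrt{\rho r}\,g_1,\qquad
 b_j=(\beta+r\sqrt\rho\,g_0)\,e+\sqrt r\,g_2.
\]
Finally draw the $S_i$ independently with mean $\rho$, independently of
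everything else, and define $Y$ by \eqref{eq:ab}. Given the potential
outcomes, \eqref{eq:model} holds.

Put $s=S/\sqrt I$ and $w=s-\rho e$. Given $S$ and $h$, a flagged column is
$\mathrm N(he+(h/\rho)w,\Id)$. Given also $\beta$, an unflagged column is
normal with mean $he+\beta w$ and covariance
\[
 \rho r(\Id-ee^\top)+r(\Id-ss^\top)+\rho r^2(e+s)(e+s)^\top
 =\Id-r^2ww^\top.
\]

\medskip\noindent\emph{Proof of (a).}
Condition on all $h_j$, on the audited set, and on its flags. This side
information has the same law under $\PP$ and $\QQ$, and is independent of
$S$. Under $\PP$, the vectors $X_j=Y_j-h_je$ are independent standard
normal. Under $\QQ$, they are independent given $S$, and
\begin{equation}\label{eq:mgf}
 \EE_\QQ\big[\exp(\ip\xi{X_j}-|\xi|^2/2)\mid S\big]=M_j(\ip\xi w).
\end{equation}
For an audited outcome, $M_j(y)$ is $\exp(h_jy/\rho)$ or
$\int\exp(\beta y-r^2y^2/2)\,d\nu_{h_j}(\beta)$, according to its flag. For
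any other outcome, it is the average of these two functions with weights
$\pi$ and $1-\pi$.

Write $M_j(y)=\sum_l\kappa_{jl}y^l/l!$, where $\kappa_{j0}=1$. For an
unaudited outcome, $\exp(r^2y^2/2)M_j(y)$ is the moment generating function
of $\pi\mathrm N(h_j/\rho,r^2)+(1-\pi)\nu_{h_j}$. This law matches
$\mathrm N(0,r^2)$ in its first $2K+1$ moments. Hence $\kappa_{jl}=0$ for
$1\le l\le2K+1$. For every outcome, $|M_j(y)|\le\exp(C|y|+|y|^2/2)$ on the
complex plane. Cauchy's estimate on $|y|=\sqrt l$ gives
$\kappa_{jl}^2/l!\le C_1^l$, with $C_1$ independent of $j$ and $I$.

By \eqref{eq:mgf}, the orthonormal Hermite polynomial in $X_j$ with
multi-index $k$ has conditional mean $\kappa_{j,|k|}w^k/\sqrt{k!}$. Let
$\Sigma_D$ be the sum of the squared $\QQ$-means of all orthonormal Hermite
polynomials in $(X_1,\dots,X_m)$ of degrees $1,\dots,D$. With $w'$ an
independent copy of $w$, the multinomial theorem gives
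\[
 \Sigma_D=\sum_{d=1}^DA_d\,\EE\ip w{w'}^d,\qquad\text{where}\qquad
 \sum_{d\ge0}A_dy^d=\prod_{j=1}^m\sum_{l\ge0}\frac{\kappa_{jl}^2}{l!}y^l.
\]
At $y=m^{-1/(2K+2)}$, the product is at most
$\exp\{O(y\log I+my^{2K+2})\}=O(1)$. Its coefficients are nonnegative, so
$A_d\le C_2m^{d/(2K+2)}$.

The variable $\ip w{w'}$ is an average of $I$ independent, bounded, centered
variables. Thus $\EE|\ip w{w'}|^d\le(C_3d/I)^{d/2}$, and
\[
 \Sigma_D\le C_2\sum_{d\ge1}\Big(\frac{C_3D\,m^{1/(K+1)}}I\Big)^{d/2}=o(1),
\]
uniformly in the side information. Expand $f$ in Hermite polynomials and
apply the Cauchy--Schwarz inequality. Its conditional means under $\PP$ and
$\QQ$ differ by at most $\Sigma_D^{1/2}$ times its conditional standard
deviation under $\PP$. Averaging over the side information proves (a).

\medskip\noindent\emph{Proof of (b).}
Let $E$ be the event that $|R|\ge\eta m$ and that more than a fraction
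$(q+\pi)/2$ of the audited members of $R$ are flagged. The audited set is
independent of $R$ and the flags. When $|R|\ge\eta m$, the number of audited
members of $R$ tends to infinity in probability.

Under $\PP$, the flags are independent of $R$, so
$\PP(E)=\PP(|R|\ge\eta m)-o(1)$. Under $\QQ$, flagged outcomes are null. By
validity, with probability at least $1-\alpha$ at most a fraction $q$ of $R$
is flagged. When $|R|\ge\eta m$, the audited fraction is within $o_p(1)$ of
the fraction in $R$. Hence $\QQ(E)\le\alpha+o(1)$. \qed

\end{document}
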